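\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}

\begin{document}
\title{Recovering the kinetics of a confined diffusion from noisy trajectories: an almost parametric rate from three frames, but not from two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What can be recovered from many short trajectories when neither the frame interval nor the localization error is small? We consider a reflected diffusion in a bounded Lipschitz domain, with bounded measurable coefficients, a uniformly elliptic diffusion tensor, and an initial density bounded above and below. Positions are recorded at a fixed interval with i.i.d.\ errors of unknown law. From $N$ trajectories of three frames, an explicit product of matrices recovers the law of the binned recording over $n$ frames with total variation error $nN^{-1/2+o(1)}$, as long as this is below one. For reversible motion, each relaxation rate is recovered with error $N^{-1/2+o(1)}$. For known Gaussian noise, the first bound holds without binning and at any fixed finer localization precision. Two frames behave very differently. In a box, with smooth coefficients, equilibrium data and known Gaussian noise, the worst-case error on the slowest relaxation rate is at least a power of $1/\log N$. Finally, when the initial density is unknown, the worst-case error on this rate is at least $N^{-1/2}\exp((\log N)^c)$, $c>0$, for any fixed number of frames.
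\end{abstract}

\section{Introduction}
Photoactivated localization microscopy produces very many single particle trajectories, most of which end after a few frames \cite{Manley}. These ensembles have been turned into maps of drift and diffusion, in which potential wells account for the retention of receptors \cite{Hoze12,Masson}. The effect of localization errors on such conclusions has been disputed \cite{wrong,pitfalls}. Hoze and Holcman \cite{HH} asked what exactly can be recovered once these errors are included. They expanded the first two moments of a displacement for weak noise and a short time step, and they built a likelihood from consecutive pairs of positions. They also noted that the covariance of two successive displacements, which involves three frames, cancels the leading noise term, as it does for free diffusion \cite{Berglund,Vestergaard}. Later noise-robust estimators \cite{FR,WAIVE} are likewise designed for finely sampled motion.

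At a fixed time step and without noise, nonparametric convergence rates are known \cite{GHR,Nickl}. With noise one meets a deconvolution problem, and Gaussian deconvolution has logarithmic rates \cite{Fan}. Gassiat, Le Corff and Leh\'ericy proved that a light-tailed hidden chain can be identified and consistently estimated under unknown noise \cite{GLL}, and obtained logarithmic rates for a hidden density \cite{GLL2}. Polynomial rates from triples of observations are known for hidden Markov models of finite rank, with constants that contain inverse powers of a smallest singular value \cite{HKZ,KAX}. The corresponding consistency theory for molecular kinetics also assumes finite rank \cite{WuNoe}. A diffusion has infinite rank and its singular values tend to zero, so these results do not apply to it. For eigenvalues of transfer operators, see \cite{Kostic} for rates with exactly observed states and \cite{WM} for noise-robust algorithms.

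In this article we show that, for a confined diffusion, the logarithmic barrier does not apply to the kinetics, provided that three frames are used together. The coefficients need only be bounded and measurable, with a uniformly elliptic tensor. The initial density is unknown and bounded above and below. Of the noise law, only an upper bound on its scale is known. Put
\begin{equation}\label{rate}
\varepsilon_N=N^{-1/2}\exp\big(C\sqrt{\log N}\,\log\log N\big).
\end{equation}
From $N$ trajectories of three frames, the law of a recording of $n$ frames on $q$ bins is recovered within $n\sqrt q\,\varepsilon_N$, whenever this is at most one. For reversible motion, each relaxation rate is recovered within a multiple of $\varepsilon_N$ (Theorem \ref{main}). The exponent $1/2$ does not depend on the dimension or on the signal-to-noise ratio. More generally, any model of the class that fits the three-frame statistics also fits the longer ones (Theorem \ref{stab}). Known Gaussian noise can be reduced to any fixed positive level at a cost $N^{o(1)}$ (Theorem \ref{deconv}). In contrast, pairs of frames give at best a logarithmic worst-case rate for the slowest relaxation rate, already for smooth equilibrium models in a box with known Gaussian noise (Theorem \ref{two}). With an unknown initial density, a factor $\exp((\log N)^c)$ in \eqref{rate} cannot be avoided (Theorem \ref{loss}).

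The estimator is a ridge version of the observable operator construction \cite{Jaeger,HKZ}. What replaces the rank condition is a comparison of two costs. Seeing a wavenumber $m$ through the noise costs $e^{Cm\log m}$ on a bounded domain, whereas one frame of diffusion damps it by $e^{-cm^2}$. Balancing a cost of observation against dissipation is an idea from the control of the heat equation \cite{LR,PWX}, and we implement it by logarithmic convexity \cite{AN,BT}.

The article is organized as follows. Section \ref{s2} defines the model and the estimators. Section \ref{s3} proves the inequalities that separate motion from noise, and Section \ref{s4} derives the recovery theorems. Sections \ref{s5} and \ref{s6} give the lower bounds. Two analytic lemmas are proved in the appendices.

\section{Estimation of a confined diffusion from three frames}\label{s2}
\subsection{Stochastic model}
Fix a bounded connected Lipschitz domain $\Omega\subset[-R,R]^d$, a frame interval $\tau>0$ and a number $M\ge1$. The physical motion $X$ has generator
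\[
Lu=\mathrm{div}(D\nabla u)+a\cdot\nabla u
\]
with reflecting boundary condition. That is, $-L$ is the operator of the form $\int D\nabla u\cdot\nabla v-\int(a\cdot\nabla u)v$ on $H^1(\Omega)$. For smooth $D$ this is the reflected equation $dX=(a+\mathrm{div}D)\,dt+\sqrt{2D}\,dw$. The recorded positions are
\[
Y_k=X_{k\tau}+Z_k,\qquad k=0,1,\dots,
\]
where $X_0$ has density $\rho$ and the $Z_k$ are i.i.d.\ with law $\nu$, independent of $X$. A \emph{model} is a quadruple $(D,a,\rho,\nu)$, with $D,a,\rho$ measurable and $D$ symmetric, such that
\begin{equation}\label{class}
M^{-1}I\le D\le MI,\qquad |a|\le M,\qquad M^{-1}\le\rho\le M,\qquad \nu(|z|\le M)\ge\tfrac34 .
\end{equation}
The noise need not have a density or any moment. We write $Q_n$ for the law of $(Y_0,\dots,Y_{n-1})$ and $\|\mu\|_{\TV}$ for the total mass of $|\mu|$. Unless stated otherwise, positive constants $C,c$ depend only on $\Omega,R,\tau,M$, and $C_j$ depends also on $j$.

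We use the following standard facts \cite[Chapters 4 and 6]{Ouhabaz}, \cite{Daners}. The semigroup $P_t=e^{tL}$ is analytic on $L^2(\Omega)$, satisfies $P_t1=1$, and has a kernel with $0\le p_t(x,y)\le Ct^{-d/2}$ for $t\le\tau$. Its adjoint $P_t^*$ is thus a contraction of $L^1$, and
\begin{equation}\label{ultra}
\|P_t\|_{L^2\to L^\infty}=\|P_t^*\|_{L^1\to L^2}\le Ct^{-d/4}\qquad(t\le\tau).
\end{equation}
We abbreviate $P=P_\tau$. The noise acts on test functions by $Gf(x)=\E f(x+Z_0)$.

A model is \emph{reversible} if $a=-D\nabla U$ for a Lipschitz potential $U$. It need not start at equilibrium. In this case the oscillation of $U$ is at most $C$, and $P^*$ is self-adjoint in $L^2(e^{U}dx)$. The \emph{relaxation rates} are the eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ of $-L$. By the min-max principle they are within a factor $C$ of the Neumann eigenvalues of $\Omega$.

\subsection{Empirical estimators}
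Let $\ell\ge2$ be a precision parameter and put
\[
m=\lceil C_0\sqrt\ell\,\rceil,\qquad \omega=\frac1{2M\sqrt d\,m},\qquad r=(2m+1)^d .
\]
The constant $C_0$ is fixed in Section \ref{s3}, and is large enough that $\omega R\le1$. Let $\psi(y)\in\R^r$ have first entry $1$ and remaining entries $\cos(\omega k\cdot y)$, $\sin(\omega k\cdot y)$, where $k$ runs over $\{-m,\dots,m\}^d\setminus\{0\}$ up to sign. Then $|\psi|^2\le r$. All these frequencies $\xi$ satisfy $|\xi|\le1/(2M)$, so that
\begin{equation}\label{cf}
|\E e^{i\xi\cdot Z_0}|\ge\tfrac34\cos\tfrac12-\tfrac14\ge\tfrac14 .
\end{equation}
The letter $K$ denotes a quantity $\exp(C\sqrt\ell\log\ell)$, where $C$ may change from line to line. It absorbs $m^{Cm}$ and fixed powers of $\ell$ and $r$.

Partition $\R^d$ into $q$ Borel bins $E$, and define
\[
H=\E[\psi(Y_1)\psi(Y_0)^T],\quad H_E=\E[1_E(Y_1)\psi(Y_2)\psi(Y_0)^T],\quad h_E=\E[1_E(Y_0)\psi(Y_1)].
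\]
Let $\hat H,\hat H_E,\hat h_E$ be the same integrals against an approximation $\tilde Q$ of $Q_3$. This may be the empirical measure or any other finite signed measure. For $\gamma>0$ set
\[
W=(\hat H^T\hat H+\gamma^2I)^{-1}\hat H^T,\qquad B_E=W\hat H_E,\qquad B=\sum_EB_E .
\]
The estimators are
\begin{equation}\label{est}
\begin{split}
\hat Q_n(E_0\times\cdots\times E_{n-1})&=\big(\hat HB_{E_{n-1}}\cdots B_{E_1}W\hat h_{E_0}\big)_1,\\
\hat\lambda_j&=-\tau^{-1}\log s_j(B).
\end{split}
\end{equation}
Here $(\cdot)_1$ is the first entry, and $s_0\ge s_1\ge\cdots$ are the moduli of the eigenvalues, counted with algebraic multiplicity and completed by zeros. We first analyze \eqref{est} under the deterministic assumption
\begin{equation}\label{err}
\Delta:=\|\hat H-H\|+\sum_E\|\hat H_E-H_E\|+\sum_E|\hat h_E-h_E|\le\frac\gamma\ell,\qquad\gamma\ge e^{-\ell}.
\end{equation}

\section{Separating the physical motion from the localization noise}\label{s3}
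Define $\Gamma:\R^r\to L^1(\Omega)$ and $O:L^1(\Omega)\to\R^r$ by
\[
\Gamma c=\rho\,(c\cdot G\psi),\qquad O\mu=\int_\Omega\mu\,G\psi .
\]
Both have norm at most $\sqrt r$. The functions $g_E=G1_E$ are nonnegative and sum to one. The Markov property gives
\begin{equation}\label{fact}
H=OP^*\Gamma,\qquad H_E=OP^*g_EP^*\Gamma,\qquad h_E=OP^*(g_E\rho).
\end{equation}
We show that, after one frame of diffusion, $O$ detects every density and $\Gamma$ produces every density, at cost $K$ and up to an error $Ke^{-\ell}$.

\subsection{Frequency content after one frame}
Let $\|\cdot\|_{-1}$ be the norm dual to that of $H^1(\Omega)$. The next lemma, proved in Appendix A, says that whatever survives one frame above the level $e^{-\ell}$ has wavenumber at most $C\sqrt\ell$.

\begin{lemma}\label{freq}
For $w\in L^2$ and $\mu\in L^1$,
\begin{align}
\|Pw\|_{H^1}&\le C\ell^{1/2}(\|Pw\|_2+e^{-\ell}\|w\|_2),\label{f1}\\
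\|Pw\|_\infty&\le C\ell^{d/4}(\|Pw\|_2+e^{-\ell}\|w\|_2),\label{f2}\\
\|P^*\mu\|_2&\le C\ell^{1/2}(\|P^*\mu\|_{-1}+e^{-\ell}\|\mu\|_1).\label{f3}
\end{align}
\end{lemma}

\subsection{Approximating a function through the noise}
We claim that for every $v\in H^1(\Omega)$ there is $c\in\R^r$ with
\begin{equation}\label{approx}
\|v-c\cdot G\psi\|_2\le Cm^{-1}\|v\|_{H^1},\qquad |c|\le(Cm)^{dm}\|v\|_{H^1},
\end{equation}
where $C$ does not depend on $C_0$.

Extend $v$ boundedly to $H^1((-R,R)^d)$. The variables $z_i=\sin(\omega x_i)/\sin(\omega R)$ map this cube onto $(-1,1)^d$, with bi-Lipschitz constants depending only on $R$. Expand $v$ in orthonormal Legendre polynomials of $z$. The coefficients satisfy
\[
\sum_\alpha\sum_i\alpha_i(\alpha_i+1)v_\alpha^2=\sum_i\int(1-z_i^2)|\partial_{z_i}v|^2dz .
\]
Truncation to degree $m$ in each variable therefore has error at most $Cm^{-1}\|v\|_{H^1}$. The monomial coefficients of the truncation have absolute sum at most $C^m\|v\|_{H^1}$. Each monomial is a trigonometric polynomial in $x$ with the frequencies of $\psi$, and its Fourier coefficients have absolute sum at most $\sin(\omega R)^{-dm}\le(Cm)^{dm}$. Finally, $G$ multiplies $e^{i\xi\cdot x}$ by $\E e^{i\xi\cdot Z_0}$, so by \eqref{cf} inverting $G$ costs a factor $4$. This proves \eqref{approx}.

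\subsection{Observing and preparing a density}
Let $u=P^*\mu$. Testing $u$ against \eqref{approx} gives $\|u\|_{-1}\le Cm^{-1}\|u\|_2+K|Ou|$. Insert this in \eqref{f3}. For $C_0$ large the term in $\|u\|_2$ is absorbed, and we obtain
\begin{equation}\label{obs}
\|P^*\mu\|_2\le K\big(|OP^*\mu|+e^{-\ell}\|\mu\|_1\big)\qquad(\mu\in L^1).
\end{equation}

Next let $u=Pw$ and $\Gamma^*u=\int\rho u\,G\psi$. Suppose that $\|u\|_2\ge e^{-\ell}\|w\|_2$. Then $\|u\|_{H^1}\le C\sqrt\ell\|u\|_2$ by \eqref{f1}. Taking $c$ from \eqref{approx} with $v=u$,
\[
M^{-1}\|u\|_2^2\le\int\rho u\,(u-c\cdot G\psi)+c\cdot\Gamma^*u\le\frac{C\sqrt\ell}{m}\|u\|_2^2+K\|u\|_2|\Gamma^*u| .
\]
We fix $C_0$ so large that this gives $\|u\|_2\le K|\Gamma^*u|$. Whether or not the supposition holds, \eqref{f2} now yields
\[
\|Pw\|_\infty\le K\big(|\Gamma^*Pw|+e^{-\ell}\|w\|_2\big)\qquad(w\in L^2).
\]
For $\mu\in L^1$, the linear form $(\Gamma^*Pw,e^{-\ell}w)\mapsto\int\mu Pw$ thus has norm at most $K\|\mu\|_1$ on a subspace of $\R^r\times L^2$. Represent it by a vector $(c^*,v)$ of the same norm. Then $P^*\mu=P^*\Gamma c^*+e^{-\ell}v$, so that
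\begin{equation}\label{ctrl}
|c^*|\le K\|\mu\|_1,\qquad\|P^*(\mu-\Gamma c^*)\|_2\le Ke^{-\ell}\|\mu\|_1 .
\end{equation}

\subsection{The regularized inversion}
\begin{lemma}\label{step}
Assume \eqref{err}. Let $\mu\in L^1$, $z\in\R^r$ and $c=W(OP^*\mu+z)$. Then
\[
|c|\le K\|\mu\|_1+\frac{|z|}{2\gamma},\qquad\|P^*(\Gamma c-\mu)\|_2\le K(\gamma\|\mu\|_1+|z|).
\]
\end{lemma}
\begin{proof}
The singular value decomposition of $\hat H$ gives
\[
\|W\|\le\frac1{2\gamma},\qquad\|W\hat H\|\le1,\qquad\|\hat HW\|\le1,\qquad\|\hat HW\hat H-\hat H\|\le\frac\gamma2 .
\]
Take $c^*$ from \eqref{ctrl}. By \eqref{err} and \eqref{fact}, $OP^*\mu=\hat Hc^*+z'$ with $|z'|\le K\gamma\|\mu\|_1$. Hence $c=W\hat Hc^*+W(z+z')$. This gives the first bound, and also $|\hat H(c-c^*)|\le\gamma|c^*|+|z|+|z'|$. The vector
\[
OP^*(\Gamma c-\mu)=(H-\hat H)c+\hat H(c-c^*)-z'
\]
therefore has norm at most $K\gamma\|\mu\|_1+2|z|$. Apply \eqref{obs} to $\Gamma c-\mu$, and use $e^{-\ell}\|\Gamma c-\mu\|_1\le\gamma(\sqrt r|c|+\|\mu\|_1)$.
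\end{proof}

\section{Recovering long trajectories and relaxation rates}\label{s4}
\subsection{Recovering the law of a long trajectory}
Assume \eqref{err}. Fix $K\ge1$ for which Lemma \ref{step} holds with the $L^1$ norm in place of the $L^2$ norm. For words $w$ of bins, define recursively
\[
\alpha_\emptyset=\hat\alpha_\emptyset=\rho,\qquad\alpha_{wE}=P^*(g_E\alpha_w),\qquad\hat\alpha_{wE}=P^*\Gamma c_{wE},
\]
where $c_E=W\hat h_E$, and $c_{wE}=B_Ec_w$ for $w\neq\emptyset$. For a word of length $n$, we have $Q_n(w)=\int\alpha_w$ and $\hat Q_n(w)=(\hat Hc_w)_1$. Set
\[
e_k=\sum_{|w|=k}\|\hat\alpha_w-\alpha_w\|_1,\qquad S_k=\sum_{|w|=k}|c_w|\quad(k\ge1),\qquad e_0=0,\quad S_0=1 .
\]
By \eqref{fact}, $c_{wE}=W(OP^*(g_E\hat\alpha_w)+z_{wE})$, where $z_E=\hat h_E-h_E$ and $z_{wE}=(\hat H_E-H_E)c_w$ for $w\ne\emptyset$. Summing over $E$ and $|w|=k$,
\[
\sum|z_{wE}|\le\gamma S_k,\qquad\sum\|g_E\hat\alpha_w\|_1\le1+e_k .
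\]
Moreover,
\[
\hat\alpha_{wE}-\alpha_{wE}=P^*(\Gamma c_{wE}-g_E\hat\alpha_w)+P^*\big(g_E(\hat\alpha_w-\alpha_w)\big).
\]
The $L^1$ norms of the last terms sum to at most $e_k$, since earlier errors are carried by the true dynamics. Lemma \ref{step} now gives
\[
S_{k+1}\le K(1+e_k)+\tfrac12S_k,\qquad e_{k+1}\le e_k+K\gamma(1+e_k+S_k).
\]
If $6nK^2\gamma\le1$, induction yields $S_k\le4K$ and $e_k\le6kK^2\gamma$ for $k\le n$. Since $(Hc_w)_1=\int\hat\alpha_w$, the total error is at most $e_n+\gamma S_n\le10nK^2\gamma$. Renaming $K$, we conclude that
\begin{equation}\label{long}
\sum_{|w|=n}|\hat Q_n(w)-Q_n(w)|\le nK\gamma\qquad\text{whenever }nK\gamma\le1 .
\end{equation}

\subsection{Recovering the relaxation rates}
Assume \eqref{err} and let the model be reversible. Put $\kappa_j=e^{-\tau\lambda_j}\ge1/C_j$, and let $\Sigma=\{0,\kappa_0,\kappa_1,\dots\}$ be the spectrum of $P^*$. By self-adjointness in an equivalent norm,
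\begin{equation}\label{res}
\mathrm{dist}(\zeta,\Sigma)\|u\|_2\le C\|(\zeta-P^*)u\|_2\qquad(\zeta\in\mathbb C).
\end{equation}
Let $J=P^*\Gamma:\mathbb C^r\to L^2$, $V=WOP^*:L^2\to\mathbb C^r$ and $\Xi=W\sum_E(\hat H_E-H_E)$. Then $B=VJ+\Xi$. Lemma \ref{step}, first with $z=0$ and then with $\mu=0$, gives
\[
\|V\|\le K,\qquad\|JV-P^*\|\le K\gamma,\qquad\|\Xi\|\le\frac1{2\ell},\qquad\|J\Xi\|\le K\gamma .
\]
Fix $j$ and suppose that $\ell\ge C_j$, so that $\|\Xi\|\le\kappa_j/4$. Consider the two paths
\[
P^*+t(JV-P^*)\qquad\text{and}\qquad VJ+t\Xi,\qquad0\le t\le1 .
\]
The operators $JV$ and $VJ$ have the same nonzero eigenvalues, with multiplicities. Eigenvalues of compact operators vary continuously with the operator, so along the two paths $s_j$ moves continuously from $\kappa_j$ to $s_j(B)$.

On both paths, every eigenvalue $\zeta$ with $|\zeta|\ge\kappa_j/2$ lies within $\epsilon=C_jK\gamma$ of $\Sigma$. On the first path this follows directly from \eqref{res}. On the second, an eigenvector $c$ satisfies $\kappa_j|c|/4\le K\|Jc\|_2$ and
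\[
(\zeta-P^*)Jc=(JV-P^*)Jc+tJ\Xi c,
\]
so \eqref{res} applies again. Thus $s_j$ stays within $\epsilon$ of $\Sigma$ as long as $s_j\ge\kappa_j/2$. The set $\Sigma$ has at most $C_j$ points above $\kappa_j/4$. For small $\epsilon$, continuity therefore prevents $s_j$ from moving by more than $2C_j\epsilon$. After enlarging $C_j$, we conclude that
\begin{equation}\label{eig}
|\hat\lambda_j-\lambda_j|\le C_jK\gamma\qquad\text{whenever }\ell\ge C_j\text{ and }C_jK\gamma\le1 .
\end{equation}

\subsection{Estimators from an ensemble of $N$ trajectories}
Let $\tilde Q$ be the empirical measure of $N\ge8$ independent triples. Bounding variances and applying the Cauchy--Schwarz inequality over the bins gives $\E\Delta\le3r\sqrt{q/N}$. Changing one triple changes $\Delta$ by at most $6r/N$. By McDiarmid's inequality,
\[
\Pr\big\{\Delta>\E\Delta+5r\sqrt{(\log N)/N}\big\}\le e^{-(50/36)\log N}\le1/N .
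\]
So \eqref{err} holds with probability at least $1-1/N$ for the choice
\begin{equation}\label{tune}
\ell=\log N,\qquad\gamma=8r\ell\sqrt{q\ell/N}.
\end{equation}
Formulas \eqref{long} and \eqref{eig} give the main result.

\begin{theorem}\label{main}
There is a constant $C$ in \eqref{rate} such that, for every model \eqref{class} and every partition into $q$ bins, the estimators \eqref{est}, \eqref{tune} satisfy the following with probability at least $1-1/N$.
\begin{enumerate}
\item[(i)] For all $n$ with $n\sqrt q\,\varepsilon_N\le1$,
\[
\sum_{|w|=n}|\hat Q_n(w)-Q_n(w)|\le n\sqrt q\,\varepsilon_N .
\]
\item[(ii)] If the model is reversible and we take $q=1$, then $|\hat\lambda_j-\lambda_j|\le C_j\varepsilon_N$ for every $j$ such that $N\ge C_j$.
\end{enumerate}
\end{theorem}

For example, with two bins, (i) recovers the distribution of the time that a recording would spend in a given region before leaving it. This holds over $N^{1/2-o(1)}$ frames, although no trajectory in the data has more than three.

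\subsection{Other estimators}
Suppose that two models satisfy $\|Q_3-Q_3'\|_{\TV}\le\delta\le e^{-2}$. Take $\tilde Q=Q_3$, $\ell=\log(1/\delta)$ and $\gamma=3r\ell\delta$. Then \eqref{err} holds for both models and every partition, and the output \eqref{est} is the same for both. Apply \eqref{long} and \eqref{eig} to each model. The supremum over partitions of the sum over words is the total variation norm. When the side conditions fail, use $\|Q_n-Q_n'\|_{\TV}\le2$ and $\lambda_j,\lambda_j'\le C_j$. We obtain a statement that applies to any method of fitting.

\begin{theorem}\label{stab}
Let two models \eqref{class} satisfy $\|Q_3-Q_3'\|_{\TV}\le\delta\le e^{-2}$, and put
\[
\delta^*=\delta\exp\big(C\sqrt{\log(1/\delta)}\,\log\log(1/\delta)\big).
\]
Then $\|Q_n-Q_n'\|_{\TV}\le n\delta^*$ for all $n$. If both models are reversible, then $|\lambda_j-\lambda_j'|\le C_j\delta^*$ for all $j$.
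\end{theorem}

\subsection{Recovering trajectories at a finer resolution}
Let $\nu=\mathcal N(0,\sigma^2I)$ be known, and fix $0<\sigma'\le\sigma$. In this subsection constants depend also on $\sigma,\sigma'$. Write $Q_n^{\sigma'}$ for the law of the same motion recorded with noise $\mathcal N(0,\sigma'^2I)$. This is again a model \eqref{class}. Let $g_\sigma$ be the centered Gaussian density of covariance $\sigma^2I$, and let $\mu_\alpha$, $\alpha\in\mathbb N^{3d}$, be the moments of $(X_0,X_\tau,X_{2\tau})$. The generating function of the Hermite polynomials shows that $Q_3^{\sigma'}$ has density
\begin{equation}\label{herm}
g_{\sigma'}(y)\sum_\alpha\frac{\mu_\alpha}{\sigma'^{|\alpha|}\alpha!}\He_\alpha(y/\sigma').
\end{equation}
Here $|\mu_\alpha|\le R^{|\alpha|}$ and $\int g_{\sigma'}(y)|\He_\alpha(y/\sigma')|\,dy\le\sqrt{\alpha!}$.

As in the denoised method of moments \cite{WuYang}, estimate $\mu_\alpha$ by the sample mean of $\sigma^{|\alpha|}\He_\alpha((Y_0,Y_1,Y_2)/\sigma)$. The identity
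\[
\sigma^k\He_k(x/\sigma+z)=\sum_i\binom ki x^{k-i}\sigma^i\He_i(z)
\]
shows that this mean is unbiased, with variance at most $\alpha!(R+\sigma)^{2|\alpha|}/N$. Let $\tilde Q$ be \eqref{herm} with these estimates, truncated to $|\alpha|\le p=\lceil2\log N/\log\log N\rceil$. Since $\alpha!\ge|\alpha|!/(3d)^{|\alpha|}$, for large $N$
\[
\E\|\tilde Q-Q_3^{\sigma'}\|_{\TV}\le C^p(N^{-1/2}+p^{-p/2})\le2C^pN^{-1/2}.
\]
With probability at least $1-e^{-p}$ the error is thus at most $\delta=2(eC)^pN^{-1/2}$. On this event \eqref{err} holds for every partition, with $\ell=\log N$ and $\gamma=3r\ell\delta$. Formula \eqref{est} is multilinear in the measures $E\mapsto\hat H_E$ and $E\mapsto\hat h_E$, so it defines a single signed measure $\hat Q_n$ on $(\R^d)^n$. Taking the supremum over partitions in \eqref{long} gives the following.

\begin{theorem}\label{deconv}
For models \eqref{class} with known Gaussian noise and fixed $0<\sigma'\le\sigma$, with probability tending to one uniformly over the models,
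\[
\|\hat Q_n-Q_n^{\sigma'}\|_{\TV}\le nN^{-1/2+C/\log\log N}
\]
for all $n$ for which the right side is at most one.
\end{theorem}

\section{Estimating the relaxation rate from two frames}\label{s5}
A simple example shows the weakness of pairs. Immobile particles with positions distributed as $\mathcal N(0,v)$, recorded with noise $\mathcal N(0,\sigma^2)$, have the same two-frame law as a noiseless stationary Ornstein--Uhlenbeck process with $e^{-\lambda\tau}=v/(v+\sigma^2)$. Calibrating $\sigma$ removes this particular ambiguity. We show that an approximate one remains, because fine structure in the coefficients can imitate additional noise.

\subsection{Distorted Brownian motions}
In this section and the next, $\Omega=(-1,1)^d$ and $\nu=\mathcal N(0,\sigma^2I)$ with $\sigma>0$ known. We take $M$ large enough in terms of $d$ and $\sigma$, and constants may depend on $\sigma$. It suffices to treat $d=1$. For $d>1$ one adds independent stationary reflected coordinates with generator $2\partial^2$, which leave $\lambda_1$ unchanged.

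Let $b_t$ be reflected Brownian motion on $[-1,1]$ with generator $\partial_x^2$ and uniform initial law. Its eigenfunctions are $e_j(x)=\cos(k_j(x+1))$, with $k_j=j\pi/2$. For an increasing diffeomorphism $\phi$ of $[-1,1]$ and a speed $\theta$ near $1$, put $X_t=\phi(b_{\theta t})$. This is a reversible diffusion at equilibrium, with
\[
D=\theta\,(\phi')^2\circ\phi^{-1},\qquad a=-\theta\,\phi''\circ\phi^{-1},\qquad\lambda_1=\theta\pi^2/4 .
\]
Its two-frame density is
\begin{equation}\label{pair}
\frac14u_0\otimes u_0+\frac12\sum_{j\ge1}e^{-\theta\tau k_j^2}u_j\otimes u_j,\qquad u_j(y)=\int_{-1}^1e_j(x)g_\sigma(y-\phi(x))\,dx,
\end{equation}
and $\|u_j\|_1\le2$. We seek a second map $\tilde\phi$ whose functions $\tilde u_j$ are extremely close to $e^{-\eta k_j^2}u_j$. Changing $\phi$ to $\tilde\phi$ then imitates a change of speed by $2\eta/\tau$.

For a function $S(x,y)$ define
\[
\mathcal A(S)=\int_{-1}^1\!\int_{\phi(x)}^{\tilde\phi(x)}S\,dy\,dx,\qquad
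\mathcal L(S)=-\int_0^\eta\!\!\int_{-1}^1(e^{t\partial_x^2}\partial_xS)(x,\phi(x))\,\phi'(x)\,dx\,dt,
\]
where $e^{t\partial_x^2}$ is Gaussian convolution on the whole line. Let $|f|\le1$, $F=g_\sigma*f$ and $S_j=e_j(x)F'(y)$. Then $\mathcal A(S_j)=\int f(\tilde u_j-u_j)$. An integration by parts, using $e_j'(\pm1)=0$, gives $\mathcal L(S_j)=(e^{-\eta k_j^2}-1)\int fu_j$. Hence
\begin{equation}\label{AL}
\int f\,(\tilde u_j-e^{-\eta k_j^2}u_j)=\mathcal A(S_j)-\mathcal L(S_j).
\end{equation}

\subsection{Matching polynomial moments}
Fix an integer $s\ge1$, on which constants may now depend, and a large integer $p$. Let $\mathcal P$ be the space of polynomials in $(x,y)$ of total degree at most $p$. We arrange that $\mathcal A=\mathcal L$ on $\mathcal P$. With $T_k$ the Chebyshev polynomials, choose
\[
\phi(x)=(1-\epsilon)x+\epsilon T_{2p+1}(x),\qquad\epsilon=p^{-2s-5}.
\]
Markov's inequality states that $\|u'\|_\infty\le k^2\|u\|_\infty$ on $[-1,1]$ for a polynomial $u$ of degree $k$ \cite{DL}. It shows that $\phi$ tends to the identity in $C^{s+2}$ as $p\to\infty$. Also $\phi(\pm1)=\pm1$.

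Put $\|S\|=\sup_{|x|\le1}|S(x,\phi(x))|$. The graph of $\phi$ is an affine image of a Lissajous curve, and we use orthogonality along it, as is done for the Padua points \cite{Padua}. For $S\in\mathcal P$ write
\[
S(x,(1-\epsilon)x+\epsilon z)=\sum_{i,l\le p}c_{il}T_i(x)T_l(z).
\]
On the graph, with $x=\cos t$, the products $T_i(x)T_l(z)$ become $\cos(it)\cos(l(2p+1)t)$. These are orthogonal on $[0,\pi]$, with mean square at least $1/4$. Thus $|c_{il}|\le2\|S\|$, and $\|\cdot\|$ is a norm on $\mathcal P$. Introduce also
\[
\langle S,S'\rangle=\int_{-1}^1(1-x^2)\,(SS')(x,\phi(x))\,dx .
\]
There is $\Lambda=p^{C}$ such that, for $S\in\mathcal P$,
\begin{equation}\label{mark}
\|\partial_xS\|\le\Lambda\|S\|,\qquad\|\partial_yS\|\le\Lambda\|S\|,\qquad\|S\|^2\le\Lambda\langle S,S\rangle .
\end{equation}
The first two bounds follow from Markov's inequality on the square $|x|,|z|\le1$. For the third, the same inequality shows that $S(x,\phi(x))$, of degree at most $p(2p+1)$, has modulus at least $\|S\|/2$ on an interval of length $cp^{-4}$.

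Suppose that $48\eta\Lambda^4\le1$. By \eqref{mark}, $|\mathcal L(S)|\le2\eta\Lambda e^{\eta\Lambda^2}\|S\|\le6\eta\Lambda\|S\|$. Look for
\[
\tilde\phi(x)=\phi(x)+(1-x^2)V(x,\phi(x)),\qquad V\in\mathcal P .
\]
Taylor's formula in $y$ gives $\mathcal A(S)=\langle V,S\rangle+\mathcal R_V(S)$, where, if $\Lambda\|V\|\le1$,
\[
|\mathcal R_V(S)|\le2\sum_{i\ge1}\frac{\|V\|^{i+1}\Lambda^i}{(i+1)!}\|S\|\le2\Lambda\|V\|^2\|S\| .
\]
Define $V^+\in\mathcal P$ by $\langle V^+,S\rangle=\mathcal L(S)-\mathcal R_V(S)$ for all $S\in\mathcal P$. Taking $S=V^+$ gives
\[
\|V^+\|\le6\eta\Lambda^2+2\Lambda^2\|V\|^2 .
\]
The continuous map $V\mapsto V^+$ therefore preserves the ball $\|V\|\le12\eta\Lambda^2$. By Brouwer's theorem it has a fixed point, for which $\mathcal A=\mathcal L$ on $\mathcal P$.

The difference $\tilde\phi-\phi$ is a polynomial of degree at most $p(2p+1)+2$. It vanishes at $\pm1$ and is bounded by $12\eta\Lambda^2$. Choose $\eta=p^{-C_1}$ with $C_1$ large. Then $\tilde\phi$ also tends to the identity in $C^{s+2}$, and both maps are diffeomorphisms of $[-1,1]$ for large $p$.

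\subsection{Comparing the two ensembles}
Expand $S_j=\sum c_{il}x^iy^l$. Since $|F^{(l)}|\le\sigma^{-l}\sqrt{l!}$,
\[
|c_{il}|\le\frac{k_j^i}{i!}\,\frac{\sigma^{-l-1}\sqrt{(l+1)!}}{l!}.
\]
With $\zeta$ a standard normal variable, we also have
\[
|\mathcal A(x^iy^l)|\le4,\qquad|\mathcal L(x^iy^l)|\le2\eta\,i\,\E(1+\sqrt{2\eta}|\zeta|)^{i-1}.
\]
In \eqref{AL} the terms with $i+l\le p$ cancel. Multiply the bounds for the other terms by $e^{i+l-p}\ge1$ and sum. Using $\E e^{t|\zeta|}\le2e^{t^2/2}$ and taking the supremum over $f$,
\[
\|\tilde u_j-e^{-\eta k_j^2}u_j\|_1\le Ce^{-p}\exp(4k_j+8\eta k_j^2).
\]
Compare the models $(\tilde\phi,\theta=1)$ and $(\phi,\theta=1+2\eta/\tau)$. By \eqref{pair}, for large $p$ their two-frame laws differ in total variation by at most
\[
Ce^{-p}\sum_{j\ge0}\exp(-\tau k_j^2+4k_j+8\eta k_j^2)\le Ce^{-p}.
\]
Their values of $\lambda_1$ differ by $\pi^2\eta/(2\tau)$. By Theorem \ref{stab}, their three-frame laws are then at distance at least $\eta^2$. For $p=\lceil2\log N\rceil$, the laws of $N$ independent pairs are at distance $O(1/N)$. Le Cam's two-point argument \cite[Chapter 2]{Tsybakov} shows that, under one of the two models, any estimator misses its target by at least half the separation with probability at least $1/3$.

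\begin{theorem}\label{two}
Let $\Omega=(-1,1)^d$, let the noise be Gaussian with known $\sigma>0$, and let $M$ be large enough. For every $s$ there is $C$ such that, for large $N$, every estimator $\hat\lambda$ based on $N$ independent two-frame trajectories satisfies
\[
\Pr\{|\hat\lambda-\lambda_1|\ge(\log N)^{-C}\}\ge\tfrac13
\]
in some reversible model \eqref{class} that starts at equilibrium and has $\|D\|_{C^s},\|a\|_{C^s}\le M$. The same holds for the estimation of $Q_3$ in total variation.
\end{theorem}

\section{Estimating the relaxation rate from any fixed number of frames}\label{s6}
We now show that an unknown initial density can hide a change of speed much larger than $N^{-1/2}$. In this section $P$ is the transition operator of $b$ over time $\tau$. The following lemma is proved in Appendix B.

\begin{lemma}\label{graph}
There are $c>0$ and a smooth increasing diffeomorphism $\phi$ of $[-1,1]$, as close to the identity in $C^2$ as we wish, with the following property for all large $T$. If $h$ is holomorphic and bounded by $1$ on $\{|x|,|y|<25\}\subset\mathbb C^2$, then
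\[
\|P[h(\cdot,\phi(\cdot))]\|_2\le e^{-T}\quad\Longrightarrow\quad\sup_{[-1,1]^2}|h|\le e^{-T^c}.
\]
\end{lemma}

Fix the number $k\ge2$ of frames, on which constants may now depend. Take $X_t=\phi(b_t)$ as reference model, and put $Y=(Y_0,\dots,Y_{k-1})$. Let $\|f\|_{L^2(Q_k)}\le1$ and $F=g_\sigma*f$. The density of $Q_k$ is at least $c\exp(-(|y|+\sqrt k)^2/(2\sigma^2))$. By the Cauchy--Schwarz inequality, $F$ is entire and bounded on compact subsets of $\mathbb C^k$, uniformly in $f$. For $0\le i\le k-1$ and $y_0,\dots,y_{i-1}\in[-1,1]$, set
\[
h_i(x,y;y_0,\dots,y_{i-1})=\E\big[F(y_0,\dots,y_{i-1},y,X_{(i+1)\tau},\dots,X_{(k-1)\tau})\,\big|\,b_{i\tau}=x\big].
\]
The cosine series shows that the kernel of $P$ is entire in $x$. So each $h_i$ is holomorphic in $(x,y)$ and bounded by $C$ on the bidisc of Lemma \ref{graph}. Moreover $h_{k-1}=F$, and
\begin{gather*}
h_0(x,\phi(x))=\E[f(Y)\,|\,b_0=x],\\
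P[h_{i+1}(\cdot,\phi(\cdot);y_0,\dots,y_i)](x)=h_i(x,y_i;y_0,\dots,y_{i-1}).
\end{gather*}
Suppose that $\|\E[f(Y)|b_0]\|_1\le e^{-T}$. Since $P$ is bounded from $L^1$ to $L^2$, Lemma \ref{graph} applies successively to constant multiples of $h_0,\dots,h_{k-1}$. It gives $\sup_{[-1,1]^k}|F|\le e^{-T^c}$ for large $T$, with a smaller $c\in(0,1)$.

Now change the speed to $1+\eta$. The heat kernel on $[-1,1]^2$ is positive and smooth at times near $\tau$. The likelihood ratio of the $k$ hidden positions is thus $1+\eta\chi+O(\eta^2)$ uniformly, with $\chi$ bounded and centered. That of $Y$ is $1+\eta S+O(\eta^2)$, where $S=\E[\chi|Y]$. The quantity $\E[f(Y)S]=\E[F(X_0,\dots,X_{(k-1)\tau})\chi]$ is always bounded by $C$, and by $Ce^{-T^c}$ under the supposition above. By homogeneity, for every $f\in L^2(Q_k)$,
\[
|\E[f(Y)S]|\le C\big(e^T\|\E[f(Y)|b_0]\|_1+e^{-T^c}\|f\|_{L^2(Q_k)}\big).
\]
The Hahn--Banach theorem in $L^1\times L^2(Q_k)$ provides a function $v$ with
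\[
\|v\|_\infty\le Ce^T,\qquad\|S-\E[v(b_0)|Y]\|_{L^2(Q_k)}\le Ce^{-T^c}.
\]
Since $\E S=0$, we may subtract the mean of $v$ and keep both bounds.

Take $T=\frac14\log N$ and $\eta=N^{-1/2}e^{T^c/2}$, so that $\eta\|v\|_\infty\to0$. Consider the model with speed $1$ in which $b_0$ has density $(1+\eta v)/2$. It satisfies \eqref{class}, and its likelihood ratio is $1+\eta\E[v(b_0)|Y]\ge1/2$. The chi-square divergence of the model with speed $1+\eta$ from this model is at most
\[
C\eta^2(e^{-T^c}+\eta)^2=o(1/N).
\]
The laws of $N$ trajectories are therefore at total variation distance $o(1)$, while the values of $\lambda_1$ differ by $\pi^2\eta/4$. The two-point argument gives the following.

\begin{theorem}\label{loss}
Let $\Omega$, $\sigma$ and $M$ be as in Theorem \ref{two}. For every $k\ge2$ there is $c>0$ such that, for large $N$, every estimator $\hat\lambda$ based on $N$ independent trajectories of $k$ frames satisfies
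\[
\Pr\big\{|\hat\lambda-\lambda_1|\ge N^{-1/2}\exp((\log N)^c)\big\}\ge\tfrac13
\]
in some reversible model \eqref{class}, which need not start at equilibrium.
\end{theorem}

\section{Discussion and Conclusion}
Without noise, the pooled pairs of consecutive positions carry all the information about the transition law. Theorems \ref{main} and \ref{two} show how much changes with localization noise. In the worst case, reaching accuracy $\epsilon$ on $\lambda_1$ takes $\epsilon^{-2-o(1)}$ independent triples, but at least $\exp(\epsilon^{-c})$ independent pairs. Theorem \ref{stab} gives a criterion for trusting a fitted well. If a fitted model of the class \eqref{class} reproduces the three-frame law, then it reproduces the law of longer recordings and, in the reversible case, the relaxation rates. A close fit to the two-frame law gives no comparable guarantee.

We do not claim an almost parametric rate for pointwise values of the drift, the diffusion tensor or the potential. The proofs use a bounded domain, an initial density bounded below, and errors independent of the motion. They do not cover motion blur, position-dependent precision or linking errors. The bounds are asymptotic, and their constants have not been optimized. For three frames, Theorems \ref{main} and \ref{loss} place the logarithm of the loss over $N^{-1/2}$ between $(\log N)^c$ and $C\sqrt{\log N}\log\log N$. Its exact order remains open.

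\section{Appendices}
\subsection*{Appendix A: Logarithmic convexity and proof of Lemma \ref{freq}}
We follow the method of \cite{AN,BT}. Let $A\ge1$ be the self-adjoint operator of the form $\int(D\nabla u\cdot\nabla v+uv)$ on $H^1$. The norms $\|A^{1/2}u\|_2$ and $\|A^{-1/2}u\|_2$ are equivalent to $\|u\|_{H^1}$ and $\|u\|_{-1}$. We have $L=-A+SA^{1/2}$, where $S=(1+a\cdot\nabla)A^{-1/2}$ has norm at most $\beta=C$.

For $w\in L^2$, let $u(t)$ be either $P_tw$ or $A^{-1/2}P_t^*w$. By analyticity, for $t>0$ it lies in the domain of $A$ and is differentiable in $H^1$. It solves $u'+Au=f$, with $f=SA^{1/2}u$ in the first case and, by duality, $f=S^*A^{1/2}u$ in the second. In both cases $\|f\|_2\le\beta\|A^{1/2}u\|_2$.

Let $T\in\{\tau/2,\tau\}$. We may assume $u(T)\ne0$, and then $u$ does not vanish on $[0,T]$. Put $\Phi=\|A^{1/2}u\|_2^2/\|u\|_2^2$. Since $Au-\Phi u$ is orthogonal to $u$,
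\[
\frac{\Phi'}2=\frac{\langle u',Au-\Phi u\rangle}{\|u\|_2^2}
=\frac{-\|Au-\Phi u\|_2^2+\langle f,Au-\Phi u\rangle}{\|u\|_2^2}\le\frac{\beta^2}4\Phi .
\]
Also $|(\log\|u\|_2)'+\Phi|\le\beta\sqrt\Phi\le(\Phi+\beta^2)/2$. With $\ell_u=1+\log_+(\|u(0)\|_2/\|u(T)\|_2)$, the latter bound gives $\int_0^T\Phi\le C\ell_u$. The former gives $\Phi(t)\le C\Phi(t')$ for $t'\le t$. Averaging over $t'\le T/2$, we find $\Phi\le C\ell_u$ on $[T/2,T]$. Consequently
\begin{equation}\label{lc}
\|A^{1/2}u(T)\|_2\le C\ell_u^{1/2}\|u(T)\|_2,\qquad\big\|u\big(T-\tfrac{T}{2\ell_u}\big)\big\|_2\le C\|u(T)\|_2 .
\end{equation}
For $u=P_tw$, the second bound and \eqref{ultra} give $\|u(T)\|_\infty\le C\ell_u^{d/4}\|u(T)\|_2$.

For $x,y,p>0$ we have
\[
x\,(1+\log_+(y/x))^p\le C_p\,\ell^p(x+e^{-\ell}y),
\]
because $\log_+(y/x)\le\ell+\log_+z$ with $z=e^{-\ell}y/x$, and $(\log_+z)^p\le C_pz$. With $u=P_tw$ and $T=\tau$, this proves \eqref{f1} and \eqref{f2}. For \eqref{f3}, apply \eqref{lc} to $u=A^{-1/2}P_t^*w$, with $w=P^*_{\tau/2}\mu$ and $T=\tau/2$. Here $\|u(0)\|_2\le C\|\mu\|_1$ by \eqref{ultra}.\qed

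\subsection*{Appendix B: Propagation of smallness and proof of Lemma \ref{graph}}
Choose a function $\vartheta$ supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, with $|\vartheta^{(l)}|\le C^{l+1}(l!)^2$. For small fixed $\epsilon>0$ put
\[
\phi(x)=x+\sum_{i\ge2}z_i\,\vartheta\big(4i^2(x-1/i)\big),\qquad z_i=\epsilon e^{-i}.
\]
The supports are disjoint, and $\phi(x)=x+z_i$ on an interval $I_i$ of length $1/(4i^2)$. Since $e^{-i}i^{2l}\le(2l)!$, we have $|\phi^{(l)}|\le C^{l+1}(l!)^4$. Such Gevrey bounds are preserved under composition with holomorphic functions \cite{Rodino}. So $u(x)=h(x,\phi(x))$ satisfies them too, uniformly in $h$.

\emph{From $Pu$ to $u$.} By Jackson's theorem \cite{DL}, for $l\le p/2$ the uniform distance from $u$ to the polynomials of degree $p$ is at most $(C/p)^l\|u^{(l)}\|_\infty$. Taking $l$ to be a small multiple of $p^{1/4}$, we find such a polynomial $u_p$ with $\|u-u_p\|_\infty\le Ce^{-cp^{1/4}}$. Markov's inequality gives $\|u_p\|_\infty\le Cp\|u_p\|_2$ and $\|u_p'\|_2\le C_2p^3\|u_p\|_2$. Let $\Pi$ be the projection onto the $e_j$ with $k_j\le2C_2p^3$. Then $\|u_p\|_2\le2\|\Pi u_p\|_2$, while $\|\Pi u\|_2\le e^{Cp^6}\|Pu\|_2$. Hence
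\[
\|u\|_\infty\le Cp\,\big(e^{-cp^{1/4}}+e^{Cp^6-T}\big).
\]
With $p=\lfloor T^{1/7}\rfloor$, this is at most $\exp(-T^{1/30})$ for large $T$.

\emph{From the graph to the square.} Let $g$ be holomorphic near $\{|z|\le12\}$ and bounded by $1$ there. Take $n$ nodes in $[-1,1]$ with mutual distances at least $\delta$. Lagrange interpolation with Hermite's remainder formula gives
\begin{equation}\label{interp}
\sup_{[-2,2]}|g|\le\tfrac65\big(\tfrac3{11}\big)^n+n(3/\delta)^n\max_{\rm nodes}|g| .
\end{equation}
The first term is at most $2e^{-n}$. Put $n=\lfloor T^{1/120}\rfloor$, so that $\|u\|_\infty\le e^{-n^4}$. For $2\le i\le n+1$, apply \eqref{interp} to $x\mapsto h(x,x+z_i)$ with $n^3$ equally spaced nodes in $I_i$. For large $n$ this gives
\[
\sup_{-1\le x\le1}|h(x,x+z_i)|\le2e^{-n^3}+e^{Cn^3\log n-n^4}\le3e^{-n^3}.
\]
Then apply \eqref{interp} to $z\mapsto h(x,x+z)$ with the nodes $z_2,\dots,z_{n+1}$, which are at least $ce^{-n}$ apart. We obtain
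\[
\sup_{[-1,1]^2}|h|\le2e^{-n}+e^{Cn^2-n^3}\le3e^{-n},
\]
which proves the lemma with $c=1/121$.\qed

\end{document}
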